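\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{FLUE Revisited: A Short Proof of the Main Fundamental Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FLUE is a federated learning algorithm, due to Atallah, in which nodes exchange coded proxies of their models and carry surplus variables. Its analysis rests on one theorem: the powers of the updating matrix converge geometrically when the surplus parameter is below an explicit threshold. This paper gives a short proof from the Cayley--Hamilton theorem and one Lyapunov inequality. The proof covers the whole original parameter range and extends it to $\delta^2/(45n^7)$, where $n$ is the number of nodes and $\delta$ is the spectral gap. It also computes the limit, correcting the original formula. Convergence to the optimal value follows under an added regularity hypothesis. Examples show that the original statements are false without these corrections.
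\end{abstract}

\noindent Keywords: Federated Learning, Distributed Optimization, Gradient Coding, Surplus Consensus

\section{Introduction}

Federated learning trains a shared model on data that stay with the clients. The FLUE algorithm of Atallah \cite{flue} aims to conceal the local models without encrypting them. It combines gradient coding \cite{tandon}, paired descent and ascent steps \cite{codgrad}, and the surplus variables of Cai and Ishii \cite{cai}. Its Main Fundamental Theorem \cite[Theorem 1]{flue} concerns the powers of the updating matrix, and convergence of the algorithm \cite[Theorems 2 and 3]{flue} is deduced from it.

The argument in \cite{flue} follows the spectral route of \cite{cai,xi} through a proposition and seven lemmas. It finds the eigenvectors for the eigenvalue $1$, excludes generalized eigenvectors, locates the other eigenvalues with the optimal matching distance theorem, and passes to the Jordan form. We know of no other proof. A tight parameter bound is known for a different, continuous-time surplus algorithm on balanced digraphs \cite{kawamura}.

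Our proof never examines the spectrum of the perturbed matrix. We show that two residuals contract, and we read the limit from two conserved quantities. The ingredients have precedents. Bochi \cite[Section 1]{bochi} bounds norms by applying the Cayley--Hamilton theorem to a power of a matrix, and our Lemma~\ref{lem:sum} uses this device. Jerison \cite{jerison} proves a related mixing time bound. Separate norms for a row stochastic and a column stochastic matrix are used by Xin and Khan \cite{xin}, and our way of combining them is a small gain argument, as in \cite{nos}. The passage to optimization follows the usual pattern of consensus plus an inexact gradient method \cite{bt,xi,codgrad}.

\subsection{Key Contributions}

\begin{itemize}
\item A self-contained proof, in two lemmas, that the powers converge geometrically on a range strictly larger than that of \cite{flue}.
\item The exact limit, and a necessary and sufficient condition for it to have the form stated in \cite{flue}.
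\item A short deduction of consensus and optimality, with no convexity required of the local functions.
\item Counterexamples to the clauses that we change, which therefore cannot be proved as printed.
\end{itemize}

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the theorems and compares them with the originals, and Section 5 records a rate. Section 6 gives the counterexamples and Section 7 concludes. Appendix A proves the main theorem, and Appendix B proves convergence of the algorithm.

\section{Problem Setup}

The $n$ nodes minimize $f=f_1+\dots+f_n$ over $\R^N$. The standing hypotheses of \cite{flue} are the following.

\begin{assumption}\label{ass}
\textup{(a)} The function $f$ is convex.
\textup{(b)} Its set $X^*$ of minimizers is nonempty; its minimum is $f^*$.
\textup{(c)} Each $f_l$ is differentiable with bounded gradient.
\textup{(d)} The step sizes satisfy $\alpha_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
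\end{assumption}

\section{Main Algorithm}

\subsection{FLUE: General Form}

We use the matrix recursion to which the theorems of \cite{flue} refer. An index $i=(l,\pm,j)$ consists of a node $l$, a sign (descent or ascent), and a row number $j$ of a singular $n\times n$ encoding matrix $B$. There are $m=2n^2$ indices. Each carries an estimate $x_i\in\R^N$ and a surplus $y_i\in\R^N$. With $z=(x,y)$, the algorithm is
\begin{equation}\label{eq:flue}
z(k+1)=Q_\epsilon z(k)-\alpha_k\begin{pmatrix}g(k)\\-g(k)\end{pmatrix},
\qquad
Q_\epsilon=\begin{pmatrix}A&\epsilon(I-D)\\ I-A&D-\epsilon(I-D)\end{pmatrix},
\end{equation}
where matrices act on each of the $N$ coordinates separately. The signed coded gradients are
\[
g_{(l,\pm,j)}(k)=\pm\sum_{q=1}^n B_{jq}\nabla f_q\big(x_{(q,\pm,j)}(k)\big).
\]
Our $A$, $D$ and $Q_\epsilon$ are the matrices $\hat{\mathbf A}$, $\hat{\mathbf D}$ and $\mathbf Q_{\epsilon,\mathbf T}$ of \cite[Appendices B and F]{flue}, with $\mathbf T=I-D$.

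\subsection{Forming the Matrices $A$ and $D$}

Row $i$ of $A$ is built from a decoding vector, that is, a vector $p$ with $p^TB=\one^T$. Since $B$ is singular, this forces $n\ge2$. With $\omega_i=1/\|p\|_1$, the row puts total weight $\omega_i|p_j|$ on the indices $(\,\cdot\,,\operatorname{sign}p_j,j)$. The server splits one positive weight of each row equally among the nodes, and the other weights stay at the row's own node. Let $C$ be the $m\times n$ matrix whose row $(l,\pm,j)$ is $\pm$ row $j$ of $B$. Then
\begin{equation}\label{eq:A}
A\text{ is row stochastic},\qquad AC=\omega\one^T,\qquad \omega_i>0 .
\end{equation}

Each node $l$ also picks column stochastic $n\times n$ matrices $D^l_+$ and $D^l_-$. The entry of $D$ in row $(l,\pm,j)$ and column $(l',\pm,j')$ is $\frac1n[D^{l'}_\pm]_{jj'}$, and entries between opposite signs vanish. The rows do not depend on $l$. After grouping indices by sign,
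\begin{equation}\label{eq:D}
D=D_+\oplus D_-,\qquad D_\pm\text{ column stochastic of rank at most }n .
\end{equation}
The proofs use only the properties \eqref{eq:A} and \eqref{eq:D} of this construction. Since $D$ is singular, the alternative $\mathbf T=I-D^{-1}$ mentioned in \cite{flue} does not arise.

\section{Convergence Analysis}

\subsection{Main Fundamental Theorem}

Let $\lambda_4$ be the fourth eigenvalue of $Q_0$ in order of decreasing modulus, counted with multiplicity.\footnote{In \cite{flue} this eigenvalue is written $\lambda_4$ in Theorem 1 and $\lambda_{2n+2}$ in Lemma 3 and in the formula for $\epsilon_0$. Both statements call it the fourth largest.} Put
\[
\delta=1-|\lambda_4|,\qquad
\epsilon_0=\frac{\delta^n}{(1+n)(20+12n)^n},\qquad
\epsilon_1=\frac{\delta^2}{45n^7}.
\]
Theorem 1 of \cite{flue} makes three claims for $0<\epsilon<\epsilon_0$:
(a) $Q_\epsilon^k$ converges, and the limit has upper block row $(\one\pi^T\ \ 0)$, where $\pi$ is the stationary vector of $A$;
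(b) the convergence is geometric;
(c) the bound $\epsilon_0$ is necessary and sufficient.
These claims are vacuous when $\delta=0$, so we assume $\delta>0$.

\begin{theorem}\label{thm:main}
The limits $\one\pi^T=\lim A^k$ and $E=\lim D^k$ exist. Let $0<\epsilon\le\epsilon_1$, and put $h^T=\pi^T(I-E)$ and $\sigma=1+\epsilon h^T\one$. Then $\sigma>0$, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] $Q_\epsilon^k$ converges to the matrix $P_\epsilon$ given, for $z=(x,y)$, by
\begin{equation}\label{eq:P}
P_\epsilon z=\begin{pmatrix}c(z)\one\\ E\big(x+y-c(z)\one\big)\end{pmatrix},
\qquad
c(z)=\frac{\pi^Tx+\epsilon h^T(x+y)}{\sigma}.
\end{equation}
Its upper block row is $(\one\pi^T\ \ 0)$ if and only if $\pi^TD=\pi^T$.
\item[\textup{(b)}] There is $\Gamma>0$ such that $\|Q_\epsilon^k-P_\epsilon\|\le\Gamma\gamma^k$ for all $k\ge0$, where $\gamma=1-\delta/(27n^5)$.
\item[\textup{(c)}] $\epsilon_0<\epsilon_1$. In particular, \textup{(a)} and \textup{(b)} hold for every $\epsilon\in(0,\epsilon_0)$.
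\end{enumerate}
\end{theorem}

The proof is in Appendix A.

\begin{remark}
Convergence, its geometric rate and the sufficiency of $\epsilon_0$ are obtained with no added hypothesis. The other two clauses of the original are false. The bound $\epsilon_0$ is never necessary, by (c). The upper right block of the limit need not vanish, by Example~\ref{ex:limit}. The second error comes from the assertion, in the proof of \cite[Lemma 2]{flue}, that $Q_\epsilon$ and $Q_0$ have the same left eigenvectors for the eigenvalue $1$.
\end{remark}

\begin{remark}\label{rem:gap}
It is easy to ensure $\delta>0$. If a power of a row stochastic matrix has a positive column, then $1$ is a simple eigenvalue and the others have modulus less than $1$ \cite{seneta}. This applies to $D_\pm^T$ when the $D^l_\pm$ are positive. It applies to $A$ when the $k$th power of one node's diagonal block has a positive column, as the design rules of \cite{flue} require. Indeed, every row of $A$ gives weight to that node, so $A^{k+1}$ has a positive column.
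\end{remark}

\subsection{Convergence Theorem}

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass} hold and let $0<\epsilon\le\epsilon_1$. From any initial state, \eqref{eq:flue} reaches consensus: $x_i(k)-x_{i'}(k)\to0$ for all $i,i'$. Moreover $f(x_i(k))\to f^*$ for every $i$, provided that either
\begin{enumerate}
\item[\textup{(i)}] the gradients $\nabla f_l$ are continuous and the estimates remain bounded, or
\item[\textup{(ii)}] the gradients $\nabla f_l$ are Lipschitz.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The statement in \cite{flue} lists neither condition, but its proof treats the estimates as bounded and consensus as exact after finitely many steps. Condition (i) takes the place of those two steps. Example~\ref{ex:opt} shows that neither half of (i) can be dropped.

\section{Convergence Rate}

Under condition (ii), Appendix B also gives $\sum_k\alpha_k\big(f(x_i(k))-f^*\big)<\infty$. Hence
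\[
\min_{k\le T}f(x_i(k))-f^*=O\Big(1\Big/\sum_{k\le T}\alpha_k\Big).
\]

\section{Examples}

Take $n=3$, every $D^l_\pm=\frac13\one\one^T$, and
\[
B=\begin{pmatrix}5&-1&2\\-1&5&2\\-1&5&2\end{pmatrix}.
\]
Build every row of $A$ from $p=(\frac14,\frac18,\frac18)^T$, whose normalization is $\theta=(\frac12,\frac14,\frac14)^T$. Thus row $(l,\pm,j)$ puts weight $\theta_j/3$ on $(l',+,j)$ for each $l'$, and weight $\theta_{j'}$ on $(l,+,j')$ for each $j'\ne j$. This network obeys the design rules of \cite{flue}, and $\delta>0$ by Remark~\ref{rem:gap}. Fix any $\epsilon\in(0,\epsilon_0)$.

\begin{example}[The limit]\label{ex:limit}
Here $\pi_{(l,+,j)}=\theta_j/3$, $\pi_{(l,-,j)}=0$ and $E=D$. Hence $h_{(l,+,j)}=\theta_j/3-1/9$, $h_{(l,-,j)}=0$ and $\sigma=1$. By \eqref{eq:P}, the upper right block of $P_\epsilon$ is $\epsilon\one h^T$. Its columns $(l,+,1)$ have entries $\epsilon/18\ne0$.
\end{example}

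\begin{example}[Assumption~\ref{ass} alone does not give optimality]\label{ex:opt}
Let $N=1$, $f(t)=\sqrt{1+t^2}$, and
\[
f_1=f/3+\phi/6,\qquad f_2=f/3-\phi/6,\qquad f_3=f/3 .
\]
The three coded functions are $2f+\phi$, $2f-\phi$ and $2f-\phi$. We construct a trajectory first and $\phi$ afterwards.

Let $\xi$ and $x(0)$ be vectors whose entries depend only on $(\pm,j)$, each with six distinct positive values, and let $y(0)=0$. Run \eqref{eq:flue} with $g(k)=-\xi$. By symmetry, the state never depends on $l$. The vector $x(k+1)$ is $\alpha_k\xi$ plus a vector independent of $\alpha_k$. So, avoiding finitely many values, we can choose $\alpha_k\in[\frac1{k+2},\frac1{k+1}]$ such that the six new estimates differ from each other and from all earlier ones. By Lemma~\ref{lem:cons} in Appendix B,
\[
x_i(k)=c(z(0))+\pi^T\xi\sum_{t<k}\alpha_t+o(1)\longrightarrow\infty .
\]
The visited points therefore have no accumulation point. The requirement $g(k)=-\xi$ prescribes one value of $\phi'$ at each of them, of modulus at most $2+\|\xi\|_\infty$. Let $\phi'$ be a sum of smooth bumps with disjoint supports that peak at these values. Then the $f_l$ are smooth and satisfy Assumption~\ref{ass}, the trajectory is a run of FLUE, and $f(x_i(k))\to\infty$.

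Continuity is needed too. Repeat the construction with six distinct nonzero values of $\xi$ such that $\pi^T\xi=0$, with $c(z(0))=1$, and with no estimate ever equal to $1$. The visited points $t_1,t_2,\dots$ now converge to $1$. Give the bump at $t_\nu$ a radius of at most $2^{-\nu}\min(|t_\nu-1|,|t_\nu-1|^2)$. Then $\phi(t)-\phi(1)=O(|t-1|^2)$, so $\phi$ is differentiable at $1$ as well, and Assumption~\ref{ass} holds. The estimates are bounded and converge to $1$, which is not a minimizer.
\end{example}

\begin{example}[Fixed matrices are needed]
Appendix D of \cite{flue} extends the main theorem to time-varying matrices. That extension fails. Let all the $D^l_\pm$ alternate between $\frac13\one\one^T$ and $\theta\one^T$, and consider $z(k+1)=Q_\epsilon(k)z(k)$. A limit would be fixed by both updating matrices. By \eqref{eq:step} below, it would satisfy $Ax=x$ and $Dy=y$ for both choices of $D$, so it would have the form $(c\one,0)$. The sum of the $+$ entries of $x+y$ minus the sum of its $-$ entries vanishes at such a point. This quantity is conserved, so $z(k)$ does not converge if it is nonzero initially.
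\end{example}

\section{Conclusion}

The powers of the FLUE updating matrix converge because two residuals contract, and two conserved quantities determine the limit. This gives a short proof and a threshold that is polynomial in $\delta$ and $1/n$. The limit differs in general from the one stated in \cite{flue}. The algorithm is not harmed by this, because gradients enter $x$ and $y$ with opposite signs and cancel in the term $h^T(x+y)$.

\section*{Appendix A: Main Fundamental Theorem}

In this appendix $x,y\in\R^m$.

\begin{lemma}\label{lem:sum}
Let $M$ be a real square matrix of rank at most $r$, and let $\|\cdot\|$ be a norm with $\|Mw\|\le\|w\|$ for all $w$. Suppose that $1$ is a simple eigenvalue of $M$ and that the others have modulus at most $1-\delta$. If $s\ge2$ and $re^{-s}\le2e^{-2}$, then
\[
\sum_{k\ge0}\|M^kw\|\le\frac{3rs}{2\delta}\,\|w\|\qquad\text{for all }w\in\ran(I-M).
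\]
\end{lemma}

\begin{proof}
Put $L=\lfloor s/\delta\rfloor$. Then $(1-\delta)^L\le e^{-s}$, because $L\ge s/\delta-1\ge s(1-\delta/2)/\delta$ and, by comparing power series, $-\ln(1-\delta)\ge\delta/(1-\delta/2)$.

Let $\chi$ be the characteristic polynomial of $M$ restricted to $\ran M$. It has degree $d\le r$ and a simple root at $1$, and $\chi(M)M=0$ by the Cayley--Hamilton theorem. So the polynomial
\[
\frac{t\,\chi(t)}{t-1}=\prod_{i=1}^d(t-\mu_i),\qquad|\mu_i|\le1-\delta,
\]
evaluated at $M$, annihilates $\ran(I-M)$. The same is true of its multiple $\prod_i(t^L-\mu_i^L)$, which has real coefficients. Expand this product and isolate the leading term. Since powers of $M$ do not increase the norm, every $w\in\ran(I-M)$ satisfies
\[
\|M^{Ld}w\|\le\big((1+e^{-s})^d-1\big)\|w\|\le\big(\exp(2e^{-2})-1\big)\|w\|\le\tfrac13\|w\| .
\]
The subspace $\ran(I-M)$ is invariant under $M$. Summing in blocks of length $Ld\le rs/\delta$ therefore bounds the series by $Ld\,(1+\frac13+\frac19+\cdots)\|w\|$.
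\end{proof}

The matrix $Q_0$ is block triangular with diagonal blocks $A$, $D_+$ and $D_-$, and each block has the eigenvalue $1$. By the definition of $\delta$, this eigenvalue is simple in each block and all the others have modulus at most $1-\delta$. Since $ne^{-n}\le2e^{-2}<\frac12$, Lemma~\ref{lem:sum} applies to $A$ in $\|\cdot\|_\infty$ with $(r,s)=(2n^2,2n)$, and to $D_\pm$ in $\|\cdot\|_1$ with $(r,s)=(n,n)$. We obtain norms
\begin{equation}\label{eq:norms}
|u|_A=\sum_{k\ge0}\|A^ku\|_\infty\le a\|u\|_\infty,
\qquad
|v|_D=\sum_{k\ge0}\|D^kv\|_1\le b\|v\|_1
\end{equation}
on $\ran(I-A)$ and $\ran(I-D)$, where $a=6n^3/\delta$ and $b=3n^2/(2\delta)$. By construction, $|Au|_A=|u|_A-\|u\|_\infty$ and $|Dv|_D=|v|_D-\|v\|_1$.

For $z=(x,y)$, define the residuals $u=(I-A)x$ and $v=(I-D)y$. Primes denote the corresponding quantities for $z'=Q_\epsilon z$. Then
\begin{equation}\label{eq:step}
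x'=x-u+\epsilon v,\qquad x'+y'=x+y-v .
\end{equation}

\begin{lemma}\label{lem:lyap}
If $0<\epsilon\le\epsilon_1$, then $V(z)=(2m+1)b\,|u|_A+|v|_D$ satisfies $V(Q_\epsilon z)\le\gamma V(z)$.
\end{lemma}

\begin{proof}
By the definition of $Q_\epsilon$,
\[
u'=Au+\epsilon(I-A)v,\qquad v'=Dv+(I-D)(u-\epsilon v).
\]
The entries of $I-A$ lie in $[-1,1]$, so $\|(I-A)v\|_\infty\le\|v\|_1$. Also $\|I-D\|_1\le2$ and $\|u\|_1\le m\|u\|_\infty$. Hence \eqref{eq:norms} gives
\begin{align*}
|u'|_A&\le|u|_A-\|u\|_\infty+\epsilon a\|v\|_1,\\
|v'|_D&\le|v|_D-\|v\|_1+2mb\|u\|_\infty+2\epsilon b\|v\|_1 .
\end{align*}
Multiply the first line by $(2m+1)b$ and add the second. The terms containing $\epsilon$ have total coefficient
\[
\epsilon b\big((2m+1)a+2\big)\le\epsilon(2m+2)ab\le\epsilon_1\cdot\frac{9n^2}{2}\cdot\frac{9n^5}{\delta^2}=\frac9{10}.
\]
Thus $V(z')\le V(z)-R$, where $R=b\|u\|_\infty+\frac1{10}\|v\|_1$. By \eqref{eq:norms} again,
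\[
V(z)\le\max\{(2m+1)a,\,10b\}\,R\le\frac{27n^5}{\delta}\,R. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:norms}, the series $\sum(A^k-A^{k+1})$ and $\sum(D^k-D^{k+1})$ converge, so $A^k$ and $D^k$ converge. The limit of $A^k$ is row stochastic with columns in $\ker(I-A)=\R\one$. It is therefore $\one\pi^T$ for a probability vector $\pi$ with $\pi^TA=\pi^T$. The limit $E$ is column stochastic and satisfies $ED=E$. In particular $h^T\one\ge1-m$, so $\sigma\ge1-\epsilon m>0$.

(b) By \eqref{eq:step}, $\|Q_\epsilon z-z\|$ is at most a constant times $V(z)$. Lemma~\ref{lem:lyap} then gives $\|Q_\epsilon^{k+1}z-Q_\epsilon^kz\|=O(\gamma^k)$ for every $z$. So $Q_\epsilon^k$ converges, with error $O(\gamma^k)$.

(a) Since $V(Q_\epsilon^kz)\to0$, both residuals vanish at the limit of $Q_\epsilon^kz$. That limit is thus $(\bar c\one,\bar y)$ with $D\bar y=\bar y$, and so $E\bar y=\bar y$ and $h^T\bar y=0$. For every state we have $\pi^Tu=0$, $Ev=0$ and $h^Tv=\pi^Tv$. By \eqref{eq:step}, the two quantities
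\[
\pi^Tx+\epsilon h^T(x+y)\qquad\text{and}\qquad E(x+y)
\]
are therefore conserved. At the limit they equal $\sigma\bar c$ and $\bar cE\one+\bar y$, which proves \eqref{eq:P}. The upper right block of $P_\epsilon$ is $\epsilon\one h^T/\sigma$. It vanishes exactly when $h=0$, that is, when $\pi^TD=\pi^T$. In that case the upper left block is $\one\pi^T$.

(c) Since $\delta^n\le\delta^2$, it suffices to show $(1+n)(20+12n)^n>45n^7$. For $n=2$ this reads $5808>5760$. When $n$ increases by one, the left side grows by a factor of at least $56$, and the right side by a factor of at most $(3/2)^7<18$.
\end{proof}

\section*{Appendix B: Convergence Analysis}

\subsection*{Auxiliary Variables}

Let $c_k=c(z(k))\in\R^N$, with $c$ as in \eqref{eq:P}, and let $\Delta_k=\max_i\|x_i(k)-c_k\|$. The norm on $\R^N$ is Euclidean, and $K$ denotes constants independent of $k$.

\begin{lemma}\label{lem:cons}
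Let $0<\epsilon\le\epsilon_1$ and $\sum\alpha_k^2<\infty$. For any bounded sequence $g(k)$ in \eqref{eq:flue},
\[
c_{k+1}=c_k-\frac{\alpha_k}{\sigma}\,\pi^Tg(k)\qquad\text{and}\qquad\sum_k\Delta_k^2<\infty .
\]
\end{lemma}

\begin{proof}
The first formula holds because $c(Q_\epsilon z)=c(z)$ and $c(g,-g)=\pi^Tg/\sigma$. Since $P_\epsilon Q_\epsilon=P_\epsilon$, unrolling \eqref{eq:flue} gives
\[
z(k)-P_\epsilon z(k)=(Q_\epsilon^k-P_\epsilon)z(0)-\sum_{t<k}\alpha_t\,(Q_\epsilon^{k-1-t}-P_\epsilon)\begin{pmatrix}g(t)\\-g(t)\end{pmatrix}.
\]
By Theorem~\ref{thm:main}, $\Delta_k\le K\big(\gamma^k+\sum_{t<k}\gamma^{k-1-t}\alpha_t\big)$. The convolution of a summable sequence with a square summable one is square summable.
\end{proof}

\subsection*{Convergence Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Lemma~\ref{lem:cons} gives $\Delta_k\to0$, which is consensus.

By \eqref{eq:A}, $\pi^TC=\pi^TAC=(\pi^T\omega)\one^T$. So if every gradient in $g(k)$ were evaluated at $c_k$, then $\pi^Tg(k)$ would equal $(\pi^T\omega)\nabla f(c_k)$. Put $\beta_k=\alpha_k\pi^T\omega/\sigma$, a fixed positive multiple of $\alpha_k$. Then
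\[
c_{k+1}=c_k-\beta_k\big(\nabla f(c_k)+e_k\big),
\qquad
\|e_k\|\le K\max_{i,q}\|\nabla f_q(x_i(k))-\nabla f_q(c_k)\| .
\]
Convexity of $f$ and boundedness of the gradients give, for every $x^*\in X^*$,
\begin{equation}\label{eq:descent}
\|c_{k+1}-x^*\|^2\le\|c_k-x^*\|^2-2\beta_k\big(f(c_k)-f^*\big)+2\beta_k\|e_k\|\,\|c_k-x^*\|+K\beta_k^2 .
\end{equation}

Assume (i). The points $c_k$ and $x_i(k)$ lie in a compact set, so $e_k\to0$ by uniform continuity. Let $\rho_k=\operatorname{dist}(c_k,X^*)$ and fix $\eta>0$. By compactness, there is $\mu>0$ such that $f(c_k)-f^*\ge\mu$ whenever $\rho_k\ge\eta$. Apply \eqref{eq:descent} with $x^*$ nearest to $c_k$, and note that $c_{k+1}-c_k\to0$. For all large $k$,
\[
\rho_k\ge\eta\ \Longrightarrow\ \rho_{k+1}^2\le\rho_k^2-\mu\beta_k,
\qquad\qquad
\rho_k<\eta\ \Longrightarrow\ \rho_{k+1}<2\eta .
\]
Since $\sum\beta_k=\infty$, some such $k$ has $\rho_k<\eta$, and from then on $\rho_k<2\eta$. Thus $\rho_k\to0$. As $f$ is Lipschitz and $\Delta_k\to0$, we get $f(x_i(k))\to f^*$.

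Assume (ii). Then $\|e_k\|\le K\Delta_k$, so $\sum\beta_k\|e_k\|<\infty$ by the Cauchy--Schwarz inequality. Fix $x^*\in X^*$. From \eqref{eq:descent} and $2t\le1+t^2$,
\[
1+\|c_{k+1}-x^*\|^2\le\big(1+\|c_k-x^*\|^2\big)\big(1+\beta_k\|e_k\|+K\beta_k^2\big).
\]
The product of the last factors converges, so $c_k$ is bounded and (i) holds.
\end{proof}

Under (ii), summing \eqref{eq:descent} now gives $\sum\beta_k(f(c_k)-f^*)<\infty$. Since $|f(x_i(k))-f(c_k)|\le K\Delta_k$ and $\sum\alpha_k\Delta_k<\infty$, the bound used in Section 5 follows.

\end{document}
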